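# A Short Proof of the e/(e−1) Bound for One-Machine Completion Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the scheduling of jobs with release dates on one machine, without preemption, to minimize average completion time. Chekuri, Motwani, Natarajan and Stein proved that ordering the jobs by their $\alpha$-points in any preemptive schedule, for a suitably random $\alpha$, multiplies each job's completion time by at most $e/(e-1)$ in expectation. We give a simpler proof. One counting step bounds the completion time by $F(\alpha)+F'(\alpha)$, where $F(0)\ge 0$ and $F(1)$ is the preemptive completion time. The product rule then gives the theorem. For unweighted completion time we recover their two algorithms of ratio $e/(e-1)$: a deterministic off-line algorithm running in $O(n^2)$ time, and a randomized on-line algorithm against an oblivious adversary. The same function $F$ also gives the off-line ratio in $O(n\log n)$ time.

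## 1 Introduction

We give a short proof of the main result of Chekuri, Motwani, Natarajan and Stein [2]. There is one machine, and there are jobs $J_1,\ldots,J_n$. Job $J_j$ needs $p_j$ units of processing, none of it before its release date $r_j\ge 0$. A *non-preemptive* schedule runs each job in one piece, while a *preemptive* schedule may use finitely many pieces. Writing $C_j^S$ for the time at which schedule $S$ finishes $J_j$, we seek a non-preemptive schedule minimizing $\sum_j C_j^S$. In the *on-line* version, a job and its processing time are revealed at its release date.

The problem is $\mathcal{NP}$-hard, but its preemptive relaxation is easy. Phillips, Stein and Wein [10] obtained a 2-approximation by running the jobs in the order in which an optimal preemptive schedule finishes them. Chekuri et al. [2] and, independently, Goemans [3] instead ordered the jobs by their *$\alpha$-points*, the times at which an $\alpha$ fraction of each is done, and chose $\alpha$ at random. An approximation scheme has since been found for the off-line problem [1], but the ratio $e/(e-1)$ of [2] is the best possible for randomized on-line algorithms [14].

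We prove the one-machine theorem of [2] in its job-by-job form, for an arbitrary preemptive schedule, together with its off-line and on-line consequences. The only result we import is the optimality of the shortest remaining processing time rule, which [2] also uses. We first describe the existing proofs and what ours changes.

**Earlier Proofs.** The proof in [2] cuts and rearranges the pieces of the preemptive schedule to bound a completion time. It then groups the jobs by the fraction completed and evaluates an integral for each fraction. The on-line claim needs a second inspection of the rearrangement. Goemans et al. [4] use a related rearrangement, the $\alpha$-conversion. Expository accounts appear in [12] and [9].

The simplest proof we know of is Skutella's [13, Section 3]. It is written for a preemptive schedule on a double-speed machine and carries over directly to unit speed. It has four steps:

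1. Isolate the busy period leading up to the job's completion.
2. Bound the start of that period by subtracting the work that its jobs receive, in the preemptive schedule, after their $\alpha$-points.
3. Extend the resulting sum to a larger set of jobs, checking that the new terms are non-negative.
4. Evaluate $\int_0^\eta(1+\alpha-\eta)e^\alpha\,\mathrm{d}\alpha$ for each job, where $\eta$ is its completed fraction, and add up the results.

**The Present Proof.** We exhibit a schedule that waits once, for a time $F(\alpha)$, and then runs jobs back to back. A single count shows that it is feasible, and this replaces steps 1–3. The total length of the jobs it runs is exactly the derivative $F'(\alpha)$. Since $e^\alpha(F+F')=(e^\alpha F)'$, the expectation is read off from $F(0)$ and $F(1)$, and this replaces step 4. It also explains the density: $e^\alpha$ is the integrating factor.

**Relation to Known Ideas.** The algorithms of Section 2 and the density are those of [2]. Written out job by job, $F+F'$ equals the bound in Lemma 2 of [2], so we claim no new inequality. Waiting once and then running back to back is the pattern of the factor-2 argument [10] and of Theorem 1 of [2]. The exponential density and its discrete analogue are familiar from ski rental [7]. Karlin, Kenyon and Randall [6] relate several $e/(e-1)$ bounds to ski rental, including, as we recall, this one. Our contribution is to use $F(\alpha)$ as the single wait and to recognize the remaining term as its derivative. We have not seen this argument in the literature.

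## 2 One-Machine Scheduling by Random α-Points

This section contains the entire proof of the main result. Let $P$ be any preemptive schedule and let $\alpha\in(0,1]$. The *$\alpha$-point* $a_k$ of $J_k$ is the first time at which $P$ has done $\alpha p_k$ units of $J_k$.¹ Thus $r_k\le a_k\le C_k^P$.

The *$\alpha$-schedule* runs the jobs non-preemptively in order of their $\alpha$-points, each as early as its release date and the previous job permit. The *delayed $\alpha$-schedule* does the same, except that $J_k$ may not start before $a_k$. Denote their completion times by $C_j^\alpha$ and $D_j^\alpha$. Since $r_k\le a_k$, both schedules are feasible and $C_j^\alpha\le D_j^\alpha$.

Fix a job $J_j$ and let $t=C_j^P$. Suppose that during $[0,t]$ the schedule $P$ is idle for $I$ units and does $y_k$ units of each job $J_k$. For $\alpha\in[0,1]$, define

$$F(\alpha)=I+\sum_k\min\{\alpha p_k,\;y_k\}.$$

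This is the time in $[0,t]$ that $P$ spends either idle or on the first $\alpha$ fraction of a job. The function $F$ is continuous and piecewise linear, with $F(0)\ge0$ and $F(1)=t$. Let $F'$ be its left derivative. The $k$th term has left slope $p_k$ if $\alpha p_k\le y_k$ and $0$ otherwise, so

$$F'(\alpha)=\sum_{k:\;a_k\le t}p_k. \tag{1}$$

**Lemma 1** *For every $\alpha\in(0,1]$, $\;D_j^\alpha\le F(\alpha)+F'(\alpha)$.*

**Proof:** Number the jobs in order of their $\alpha$-points, and let $J_1,\ldots,J_m$ be those with $\alpha$-point at most $t$. They include the fixed job. Take $i\le m$. Before time $a_i$, the schedule $P$ spends at most $F(\alpha)$ units idle or on first $\alpha$ fractions. It spends the rest on jobs already past their $\alpha$-points, and these are among $J_1,\ldots,J_{i-1}$. Hence

$$a_i\le F(\alpha)+p_1+\cdots+p_{i-1}.$$

So if we wait until time $F(\alpha)$ and then run $J_1,\ldots,J_m$ back to back, no job starts before its $\alpha$-point. By (1), we finish at time $F(\alpha)+F'(\alpha)$. The delayed $\alpha$-schedule runs these jobs in the same order and as early as possible, so it is no later. □

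**Theorem 1** *Let $P$ be any preemptive one-machine schedule, and draw $\alpha$ from $(0,1]$ with density $e^\alpha/(e-1)$. Then for every job $J_j$,*

$$E[C_j^\alpha]\le E[D_j^\alpha]\le\frac{e}{e-1}\,C_j^P .$$

**Proof:** Apply Lemma 1 and

$$E[F(\alpha)+F'(\alpha)]=\frac1{e-1}\int_0^1\big(e^\alpha F(\alpha)\big)'\,\mathrm{d}\alpha=\frac{eF(1)-F(0)}{e-1}\le\frac{e}{e-1}\,C_j^P. \tag{2}$$

□

By linearity, $E[\sum_j w_jC_j^\alpha]\le\frac e{e-1}\sum_j w_jC_j^P$ for any weights $w_j\ge0$.

To obtain algorithms for unit weights, we let $P$ be the *shortest remaining processing time* (SRPT) schedule. It always runs a released, unfinished job with the least work left, breaking ties in favor of the current job. Schrage [11] proved that SRPT minimizes $\sum_jC_j^P$ over all preemptive schedules, so its cost is at most the non-preemptive optimum. SRPT interrupts a job only when another is released, and hence at most $n-1$ times. A priority queue computes it in $O(n\log n)$ time.

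The algorithm Best-$\alpha$ of [2] returns the cheapest $\alpha$-schedule of the SRPT schedule. Its running time is bounded as in [2].

**Corollary 1** *Best-$\alpha$ is a deterministic $e/(e-1)$-approximation algorithm for total completion time on one machine with release dates, and it takes $O(n^2)$ time.*

**Proof:** The cheapest $\alpha$-schedule costs no more than the expectation, so Theorem 1 gives the ratio.

Let $0=b_0<b_1<\cdots<b_q=1$ consist of $0$, $1$, and the fractions of their lengths at which jobs are interrupted. Then $q\le n$. As $\alpha$ ranges over $(b_{i-1},b_i]$, each $\alpha$-point stays in the same piece of $P$, so the $\alpha$-schedule does not change. It therefore suffices to try $b_1,\ldots,b_q$. Each trial is one scan of the at most $2n-1$ pieces. □

**Theorem 2** *For total completion time on one machine with release dates, there is a polynomial-time randomized on-line algorithm that is $e/(e-1)$-competitive against an oblivious adversary.*

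**Proof:** Draw $\alpha$ at the outset as in Theorem 1, and simulate SRPT, which needs no knowledge of unreleased jobs. Append each job to a queue at its $\alpha$-point, and serve the queue non-preemptively in order of arrival. The result is the delayed $\alpha$-schedule. Summing Theorem 1 over the jobs gives the ratio. □

Neither ratio can be lowered. This was shown for Best-$\alpha$ by Torng and Uthaisombut [15], and for all randomized on-line algorithms by Stougie and Vestjens [14].

¹ A job with $p_k=0$ is treated as one piece of length zero, whose position is its $\alpha$-point for every $\alpha$. Ties between $\alpha$-points are broken by the order of the pieces in $P$.

## 3 Other Choices of α

Nothing in this section is needed for the main result. Theorem 2 of [2] also gives ratio 2 for uniform $\alpha$, and it states ratio 1.8 for a two-point distribution with the proof omitted. Both follow from Lemma 1.

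**Theorem 3** *Let $P$ be any preemptive one-machine schedule and $J_j$ any job.*

1. *If $\alpha$ is uniform on $(0,1]$, then $E[D_j^\alpha]\le 2C_j^P$.*
2. *Let $N\ge1$ be an integer and $c=1+1/N$. If $\alpha=i/N$ with probability $\frac{c^{i-1}}{N(c^N-1)}$ for $i=1,\ldots,N$, then $E[D_j^\alpha]\le\frac{c^N}{c^N-1}C_j^P$.*

**Proof:**

1. Since $F\le t$, we have $\int_0^1(F+F')\,\mathrm{d}\alpha\le t+F(1)-F(0)\le2t$.

2. Write $F_i=F(i/N)$. As $F$ is concave, $F'(i/N)\le N(F_i-F_{i-1})$. Lemma 1 therefore gives $D_j^{i/N}\le N(cF_i-F_{i-1})$, and the expectation telescopes:

$$E[D_j^\alpha]\le\sum_{i=1}^N\frac{c^iF_i-c^{i-1}F_{i-1}}{c^N-1}=\frac{c^NF(1)-F(0)}{c^N-1}\le\frac{c^N}{c^N-1}\,t .$$

□

For $N=2$, part 2 picks $\alpha=1/2$ with probability $2/5$ and $\alpha=1$ with probability $3/5$. The ratio is $9/5$, as stated in [2].

Off-line, we can save time by minimizing the bound of Lemma 1 rather than the true cost. The resulting schedule may differ from that of Best-$\alpha$.

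**Theorem 4** *For total completion time on one machine with release dates, there is a deterministic $e/(e-1)$-approximation algorithm that takes $O(n\log n)$ time.*

**Proof:** Let $P$ be the SRPT schedule, and let $b_0,\ldots,b_q$ be as in Corollary 1. Let $G$ be the sum of the functions $F$ belonging to the $n$ jobs. By Lemma 1, the $\alpha$-schedule costs at most $G(\alpha)+G'(\alpha)$. By (1),

$$G'(\alpha)=\sum_k p_k\cdot\big|\{j: C_j^P\ge a_k\}\big|.$$

No job completes in the interior of a piece, so the $k$th count depends only on which piece of $J_k$ contains $a_k$. One backward scan of $P$ finds the counts for all pieces. It follows that $G'$ has a constant value $g_i$ on $(b_{i-1},b_i]$. Passing from $g_i$ to $g_{i+1}$ changes one term for each interruption at fraction $b_i$. Also, $G(0)$ is the sum over $j$ of the idle time before $C_j^P$. After sorting the interruptions by fraction, we can thus compute all the numbers $v_i=G(b_{i-1})+g_i$ in $O(n)$ time.

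Now $v_i$ is the infimum of $G+G'$ on $(b_{i-1},b_i]$, and the $\alpha$-schedule is the same throughout this interval. Hence the $b_i$-schedule costs at most $v_i$. We output it for an index $i$ minimizing $v_i$. With the density of Theorem 1, inequality (2) gives

$$\min_i v_i\le E[G(\alpha)+G'(\alpha)]\le\frac e{e-1}\sum_jC_j^P .$$

□

## 4 Conclusions

The $e/(e-1)$ bound rests on two facts: a wait of $F(\alpha)$ suffices, and the work that follows it is $F'(\alpha)$. The conversion holds job by job and therefore for any non-negative weights. The algorithms are for unit weights, because they rely on the optimality of SRPT. We have not considered the parallel machine results of [2], which use different techniques. It would be interesting to know whether a similar function shortens the analysis of job-dependent $\alpha$-points [4], including their use in stochastic scheduling [5]. A related question is whether it helps with the preemptive roundings studied in [8].
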